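# Causal Discovery with Unknown Links and Arbitrary Confounders through Peeling and Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies exact recovery of a causal graph among binary, count and continuous variables when confounders are unmeasured and the targets of the instruments are unknown. The existing guarantee for generalized linear models assumes known links, normal confounders, local faithfulness, and a signal condition that deteriorates exponentially with the depth of the graph. We show that continuous instruments allow unknown monotone links, an arbitrary joint law of the confounders, and arbitrary depth. For nonnegative outcomes, one unidentified valid instrument per variable suffices, with no faithfulness or majority condition. The method first peels off leaves to obtain a causal order. It then determines each direct effect from the shift in the child's instrument that compensates for it. With $q$ instruments, degree $d$ and smallest edge weight $\beta$, it recovers the signed graph of bounded outcomes in polynomial time from $C^d\beta^{-2}\log q$ observations. The logarithmic dependence on $q$ persists for unbounded outcomes. Lower bounds show that the dependence on $\beta$ and $q$ is optimal, and that the exponential dependence on $d$ is necessary for linear outcomes. Finally, finitely supported instruments need not identify the graph under arbitrary confounding.

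## 1 Introduction

Many scientific networks connect variables of different types, such as disease indicators, read counts and expression levels. Hidden common causes make such variables dependent whether or not they act on one another. Instruments can separate the two explanations, but it is seldom known which variables an instrument affects. Discrete outcomes add a further difficulty, because a confounder that enters through a nonlinear link cannot be subtracted from the response.

Most work on this problem concerns additive errors. Li et al. (2023) introduced peeling for linear models without confounders, and Chen et al. (2024) allowed confounders under a majority rule. Zou et al. (2025) treated partially linear models with independent instruments and a faithfulness condition. Zou et al. (2026) replaced valid instruments by heteroscedasticity, and Zhang and Li (2026) studied counts that measure a latent linear graph. For generalized linear models (GLMs) without confounders, Deng et al. (2026) gave finite-sample guarantees when the number of variables is at most about the fourth root of the sample size.

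The closest result is Theorem 2 of Wang, Shen and Pan (2024), whose first arXiv version supplies the numbering used here. It states that their method, GAMPI, consistently recovers the graph of a confounded GLM. It assumes known links, normal or linearly related confounders, local faithfulness, and a tuning parameter equal to the true number of parents. Its first stage must detect the marginal effect of every upstream instrument, which takes exponentially many observations in a long chain (Appendix A). Its proof also treats a regression residual as an estimate of the confounder, through an approximation whose error is not bounded (their Lemma 6). Nothing below relies on that proof.

This article recovers the graph without estimating any confounder or link. Its contributions are as follows.

1. It gives a nonasymptotic guarantee of exact recovery for unknown monotone links and an arbitrary confounder law (Theorem 1). The bound involves neither the depth nor the number of ancestors, and invalid instruments may have arbitrarily small direct effects.
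2. It removes local faithfulness for nonnegative outcomes. The key fact is that such an outcome cannot cancel a linear direct effect of an instrument (Lemma 2).
3. It attains the minimax sample size in the dimension and the edge strength for bounded outcomes. For linear outcomes it also attains the necessary exponential order in the degree (Corollary 1 and Theorem 3).
4. It shows how much variation the instruments need in logistic models. Any interval suffices (Theorem 2), whereas no finite set does (Proposition 1).

Our hypotheses do not contain those of Wang et al., chiefly because we require continuous instruments whose dependence is absent or can be modeled. By the fourth item, some requirement on the support is unavoidable once the confounder law is unrestricted.

Section 2 presents the model, Section 3 the algorithms, and Section 4 their guarantees. Section 5 discusses limitations. The Appendix contains examples and all proofs.

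## 2 Generalized Structural Equation Models

### 2.1 Graphs, Confounders, and Instruments

We observe $n$ independent copies of primary variables $Y\in\mathbb R^p$, $p\ge2$, and instruments $X\in\mathbb R^q$, generated by
$$
Y_j=F_j\big(U_{\bullet j}^\top Y+W_{\bullet j}^\top X+h_j,\ e_j\big),\qquad j=1,\dots,p. \tag{1}
$$
The vectors $X$, $h$ and $e$ are independent, and $e_1,\dots,e_p$ are independent and uniform on $(0,1)$. The confounders $h_1,\dots,h_p$ may depend on one another in any way. The support of $U$ is a directed acyclic graph with parent sets $\mathrm{pa}(j)=\{k:U_{kj}\ne0\}$.

Each $F_j$ is unknown and nondecreasing in its first argument, which we call the *index*. Every node has one of two known types. It is *nonnegative* if $F_j\ge0$, and *linear* if $F_j(t,e)=t+F_j(0,e)$. Taking $F_j$ to be a quantile function gives the Bernoulli, binomial, Poisson and Gaussian equations of Wang et al., in any mixture.

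An instrument $X_l$ *intervenes on* $Y_k$ if $W_{lk}\neq0$. It is *valid* for $Y_k$ if it intervenes on $Y_k$ alone. Put
$$
\phi(y)=\min\{\max(y,0),1\},\qquad \mu_j(t)=\mathbb E\,\phi(F_j(t,e_j)).
$$
For a set $D$ of one or two instruments, let $H_j^D=h_j+\sum_{l\notin D}W_{lj}X_l$. For $b\in\mathbb R^p$, let $Y^D(b)$ solve
$$
Y_j=F_j\big(U_{\bullet j}^\top Y+H^D_j+b_j,\ e_j\big),\qquad j=1,\dots,p.
$$
Thus setting $(X_l,X_m)$ to $(x,z)$ produces $Y^{\{l,m\}}(xW_{l\bullet}+zW_{m\bullet})$.

### 2.2 Identifiability

Fix $B\ge1$, $\beta\in(0,1]$, an integer $d\ge1$, and a nonincreasing function $\kappa:(0,\infty)\to(0,1]$. A valid instrument $X_l$ for $Y_k$ is *strong* if $|W_{lk}|\ge1/B$.

**Assumption 1 (Structure).**

(A) Every node has a strong valid instrument.

(B) Every node has at most $d$ parents, and every instrument intervenes on at most $d$ nodes. Every nonzero $U_{kj}$ satisfies $|U_{kj}|\ge\beta$.

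(C) If $Y_k$ is linear and has a child, then more than half of the instruments intervening on it are strong and valid. Moreover, $|W_{lj}+W_{lk}U_{kj}|\ge\beta|W_{lk}|$ for all $l$ and all children $j$ of $k$.

Part (C) combines the majority rule (Kang et al., 2016) with a quantitative form of local faithfulness. It does not restrict nonnegative nodes.

**Assumption 2 (Regularity).** For all $j$, $l$, $D$ and $T>0$:

(A) The columns of $U$, and the rows and columns of $W$, have $\ell_1$-norm at most $B$. Also $\mathbb E|X_l|\le B$ and $\mathbb P(|h_j|>B)\le1/8$.

(B) For $-T\le t\le t'\le T$,
$$
\kappa(T)(t'-t)\le\mu_j(t')-\mu_j(t)\le B(t'-t).
$$
For all $t,t'$, the laws of $F_j(t,e_j)$ and $F_j(t',e_j)$ are within $B|t-t'|(1+\mathbb E|F_j(t,e_j)|)$ in total variation.

(C) $\mathbb E\,Y_j^D(b)^2\le1/\kappa(T)$ whenever $\|b\|_1\le T$.

The condition on $h_j$ only fixes a scale, and every law satisfies it for some $B$. Part (C) is automatic for bounded outcomes. Appendix A checks the standard families. We call (1) *logistic* if every node is Bernoulli with the logit link.

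**Proposition 1 (Identifiability).** *Consider models that satisfy Assumptions 1 and 2 for some constants.*

*(a) If $X$ has a positive density on $\mathbb R^q$, then the law of $(X,Y)$ determines $\operatorname{sign}(U)$. Among logistic models, it suffices that the support of $X$ has an interior point.*

*(b) For every finitely supported law of $X\in\mathbb R^3$, there are two logistic models with $W=I_3$, different graphs, and the same law of $(X,Y)$.*

## 3 Method

The method uses $\beta$, a range $R$, a resolution $\epsilon$, and constants $s_0,K,N$. Appendix B.1 specifies the last three in terms of $(B,\kappa)$.

### 3.1 Binned Moments

**Assumption 3 (Design).** For some $\lambda>0$, one of the following holds.

(A) The instruments are independent, with unknown densities that are at least $\lambda$ on $[-R,R]$.

(B) For each $D$, the vector $X_D$ has a conditional density $f_D$ given $X_{-D}$. A function $\pi_D:\mathbb R^q\to[0,1/\lambda]$, not depending on the sample, is available such that
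$$
\mathbb E\int_{[-R,R]^{D}}\big|\pi_D(x,X_{-D})f_D(x\mid X_{-D})-1\big|\,dx\le\epsilon/2 .
$$

Part (A) needs no smoothness. Part (B) covers dependent instruments whose law is known or has been estimated from separate data.

Let $I_r=[r,r+1)$ for $r=-N,\dots,N-1$. Partition $[-R,R)$ into intervals $J$ of length $\Delta=2R/\lceil2R/\epsilon\rceil$. For $l\neq m$, $u\in\mathbb R^p$ and $w\in\mathbb R$, put
$$
\chi=\phi(Y_j)\,\mathbf 1\{0\le X_l+u^\top Y+wX_m\le1\}.
$$
Write $\mathbb P_n$ for the sample mean. Write $\mathbb P_n[\,\cdot\mid E]$ for the mean over the observations in $E$, taken to be zero if there are none. Under Assumption 3(A), define
$$
\widehat V_{lj}(r)=\mathbb P_n[\phi(Y_j)\mid X_l\in I_r],\qquad
\widehat M_j^{lm}(r;u,w)=\Delta\sum_J\mathbb P_n[\chi\mid X_l\in J,\ X_m\in I_r].
$$
Under Assumption 3(B), define instead
$$
\widehat V_{lj}(r)=\mathbb P_n\big[\pi_{\{l\}}(X)\phi(Y_j)\mathbf 1\{X_l\in I_r\}\big],
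$$
$$
\widehat M_j^{lm}(r;u,w)=\mathbb P_n\big[\pi_{\{l,m\}}(X)\,\chi\,\mathbf 1\{|X_l|\le R,\ X_m\in I_r\}\big].
$$
For a function $\Gamma$ of $r$, let $\operatorname{dif}\Gamma=\Gamma(1)-\Gamma(-1)$ and $\operatorname{osc}\Gamma=\max_r\Gamma(r)-\min_r\Gamma(r)$.

### 3.2 Identifying the Causal Order via Peeling

A leaf has an instrument that moves it and nothing else. Algorithm 1 applies this principle, due to Li et al. (2023), to whole response curves. It only has to detect effects on children, so remote effects may be arbitrarily weak.

**Algorithm 1 (Peeling for the causal order).**

1. **(Initialization)** Set $\mathcal A=\{1,\dots,p\}$.
2. **(Leaf and instruments)** Find the smallest $k\in\mathcal A$ for which
$$
\mathcal C_k=\big\{l:\ |\operatorname{dif}\widehat V_{lk}|\ge s_0,\ \ \operatorname{osc}\widehat V_{lj}\le2\epsilon\text{ for all }j\in\mathcal A\setminus\{k\}\big\}
$$
is nonempty, and record $\mathcal C_k$. Report failure if there is no such $k$.
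3. **(Peeling)** Place $k$ after all other members of $\mathcal A$ and remove it. Return to Step 2 unless $\mathcal A$ is empty.

An instrument in $\mathcal C_k$ may still have large direct effects on nodes placed after $k$.

### 3.3 Identifying Parent-Child Relationships via Compensation

For real $a,\xi,\zeta$, a change of variable gives
$$
\int\mu_j(ax+\xi)\,\mathbf 1\{0\le x+\zeta\le1\}\,dx=G(\xi-a\zeta),\qquad G(t)=\int_0^1\mu_j(t+as)\,ds. \tag{2}
$$
Let $x$ be the value of an instrument of $Y_j$ with coefficient $a$, and take $\zeta=u^\top Y+wX_m$. The window then subtracts $a(u^\top Y+wX_m)$ from the index of $Y_j$. This holds for each realization, so dependence between $Y$ and $h_j$ is irrelevant. With the correct $(u,w)$, the result no longer responds to $X_m$.

**Algorithm 2 (Peeling for parent-child relationships).** Relabel the nodes in the order given by Algorithm 1. For each $j$, do the following.

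1. **(Initialization)** Let $l=l_j=\min\mathcal C_j$ and $\widehat\theta=0\in\mathbb R^p$. Perform Steps 2 and 3 for $k=j-1,\dots,1$.
2. **(Compensation)** For each $m\in\mathcal C_k$, minimize
$$
\operatorname{osc}\widehat M_j^{lm}(\,\cdot\,;\widehat\theta+t\mathbf 1_k,w)
$$
over $t,w\in\epsilon\mathbb Z\cap[-K,K]$, where $\mathbf 1_k$ is the $k$th unit vector. Impose $w=0$ if $Y_k$ is linear. Call the minimizing $t$ value $\widehat t_m$.
3. **(Selection)** If $\min_m|\widehat t_m|<\beta/(2B)$, keep $\widehat\theta_k=0$. Otherwise set $\widehat\theta_k$ to a median of the $\widehat t_m$.
4. **(Output)** Return $\widehat U_{\bullet j}=\operatorname{sign}(\operatorname{dif}\widehat V_{lj})\,\widehat\theta$.

There are at most $p^2q$ searches, each over $O(\epsilon^{-2})$ points, and $\epsilon^{-2}\le n$ below. The running time is therefore polynomial in $(n,p,q)$, with an exponent that does not depend on $d$.

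### 3.4 Connections with Special Regressors

Several ingredients have precedents for a known causal order. Integrating out one regressor against Lebesgue measure is the device of Lewbel (2000), and Lewbel and Schennach (2007) avoid estimating its density. Such estimators can converge slowly because they rely on the tails (Khan and Tamer, 2010), which the bounded window in (2) avoids for bounded outcomes. Offsetting a discrete cause by a covariate shift goes back to Vytlacil and Yildiz (2007); see also Woutersen (2007) on reweighting. Abrevaya et al. (2010) use monotonicity to determine the sign of an effect.

Guo et al. (2022) and Wang et al. (2024) use nonlinearity to cope with invalid instruments, and Bowden et al. (2016) use medians. Chen et al. (2024) remove the effects of mediators first in linear graphs. The new parts here are the uniform bound against cancellation in Lemma 2 and the depth-free analysis of an unknown nonlinear graph.

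## 4 Theory

This section first bounds the error of the two algorithms and then shows that the bounds cannot be substantially improved. Define the tail function
$$
\rho(t)=\sup\big\{\mathbb P(|Y_j^D(b)|>t):\ j,\ D,\ \|b\|_1\le NB\big\}.
$$

**Theorem 1 (Reconstruction of the causal graph).** *There are $s_0,K,N,C_0$, depending only on $(B,\kappa)$, with the following property. Let $\alpha\in(0,1)$ and $R\ge C_0$. Suppose that Assumptions 1–3 hold, and that*

1. *(Sampling error) $\epsilon\ge C_0\lambda^{-1}\sqrt{R\{d+\log(q/\alpha)\}/n}$;*
2. *(Signal strength) $\eta:=C_0^d\{R^2\epsilon+\rho(R/C_0)\}\le\beta$.*

*Then, with probability at least $1-\alpha$, Algorithms 1 and 2 give*
$$
\operatorname{sign}(\widehat U)=\operatorname{sign}(U),\qquad
\max_j\Big\|\widehat U_{\bullet j}-\frac{U_{\bullet j}}{|W_{l_jj}|}\Big\|_1\le\eta. \tag{3}
$$

The normalization in (3) is needed because an unknown link absorbs any positive rescaling of its index. From now on, $c$ and $C$ denote positive constants that depend only on $(B,\kappa)$ and may change between occurrences.

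**Corollary 1 (Sample size).** *Under Assumptions 1–3, with the stated tuning, the signed graph is recovered with probability at least $1-\alpha$ in each of the following cases.*

*(a) All $|F_j|\le B$, $R=C_0B$, $\epsilon=\beta/(C_0^dR^2)$, and*
$$
n\ge C^d\lambda^{-2}\beta^{-2}\log(q/\alpha).
$$

*(b) All nodes are linear, Assumption 3(A) holds, and $R,\epsilon,n$ are as in (a). Here Algorithm 2 uses $\mathbb P_n[\phi(Y_j-u^\top Y-wX_m)\mid X_m\in I_r]$ in place of $\widehat M$, and returns $\widehat\theta$.*

*(c) The node types are arbitrary, $R=C^d\beta^{-1/2}$, $\epsilon=\beta/(2C_0^dR^2)$, and*
$$
n\ge C^d\lambda^{-2}\beta^{-9/2}\log(q/\alpha).
$$

In (c), $\lambda$ refers to the larger range $R$. With independent standard normal instruments and fixed $(d,\beta)$, all three cases need only $O(\log q)$ observations, whatever the depth.

For logistic models, the instruments need not have a wide range.

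**Theorem 2 (Instruments with a short range).** *Consider a logistic model satisfying Assumptions 1 and 2. Suppose that the instruments are independent, with densities at least $\lambda$ on $[-R_0,R_0]$ for some $R_0>0$. There is an estimator that recovers $\operatorname{sign}(U)$ with probability at least $1-\alpha$ whenever*
$$
n\ge C^d\beta^{-C}\log(q/\alpha).
$$
*Here $C$ also depends on $(R_0,\lambda)$.*

**Theorem 3 (Lower bounds).** *Let $q=p$, $W=I_p$, $X\sim N(0,I_p)$ and $h=0$. For a universal choice of $(B,\kappa)$, every estimator misidentifies the graph with probability at least $1/2$ under some model satisfying Assumptions 1 and 2, in each of the following cases.*

*(a) The model is logistic, $d=1$, $p\ge17$, and $n\le2\beta^{-2}\log(p-1)$.*

*(b) The model is linear Gaussian, $d\ge9$, $\beta\le1/d$, $p\ge64^d$, and $n\le4^d\beta^{-2}(\log p)/96$.*

Thus, for bounded outcomes with $q=p$ and fixed $d$, the minimax sample size has order $\beta^{-2}\log p$. Unknown links, unknown targets and arbitrary confounding together cost only a constant factor. For linear outcomes in the range of (b), the minimax sample size is $e^{\Theta(d)}\beta^{-2}\log p$.

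Part (a) uses a standard ensemble; compare Gao et al. (2022). Part (b) uses nodes with many children, in line with the role of outgoing weights found by Daskalakis et al. (2025).

## 5 Discussion

Compensation replaces estimation of the confounders by a change of variable. Thresholding then confines the accumulation of error to the at most $d$ true parents of each node. These two facts account for the freedom from distributional assumptions on $h$ and from the depth.

The results are theoretical. The constants are large, and the tuning uses the bounds $(B,\kappa,d,\lambda,\beta)$. We do not claim that the dependence on $\beta$ in Corollary 1(c) and Theorem 2 is optimal. The necessity of $C^d$ is proved only for linear outcomes, and unordered multinomial outcomes are not covered. By Proposition 1(b), instruments such as single genotypes require further assumptions, for example on the confounders.

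## Appendix A. Illustrative Examples

**Response families.** For Bernoulli and binomial responses with the logit or probit link, and for Gaussian responses with positive variance, $\mu_j'$ is continuous, positive and bounded. Their laws are Lipschitz in the index in total variation, so Assumption 2(B) holds.

For Poisson responses, $\mu_j(t)=1-\exp(-e^t)$ has the same properties. The total variation distance is at most $\min(1,|e^t-e^{t'}|)\le2|t-t'|(1+e^t)$. In a graph of bounded and Poisson nodes, Assumption 2(C) holds, for instance, if edges between Poisson nodes are negative and $X,h$ are normal with bounded means and variances. Each Poisson index is then at most a constant plus a normal variable.

**Correlated instruments.** Let $X$ be centered normal, with a known covariance whose eigenvalues lie in $[1/B,B]$. Take $\pi_D=1/\max(f_D,\lambda)$. The conditional means of $X_D$ have bounded variance, and the conditional covariances have eigenvalues in $[1/B,B]$. Hence Assumption 3(B) holds for some $\lambda$ depending only on $(B,R,\epsilon)$.

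**A long chain.** Take a logistic model with $W=I_p$, $U_{k,k+1}=1$, and independent standard normal instruments. Given $(X,h)$, a change in $Y_k$ changes $Y_{k+1}$ with probability at most $1/4$. Thus $X_1$ can change $\mathbb E(Y_p\mid X)$ by at most $4^{1-p}$. Assumption 6 of Wang et al. requires the corresponding marginal coefficient to exceed a multiple of $n^{-1/2}$, so $n$ must be exponential in $p$. Corollary 1(a) requires $n$ of order $\log p$.

## Appendix B. Technical Proofs

### B.1 Auxiliary Lemmas

For every instrument $l$ and every interval $I$ of Section 3.1, fix a probability measure $\nu_{l,I}$ on $I$. Define
$$
V_{lj}(r)=\int\mathbb E\,\phi\big(Y_j^{\{l\}}(zW_{l\bullet})\big)\,\nu_{l,I_r}(dz),
$$
$$
M_j^{lm}(r;u,w)=\Delta\sum_J\iint\mathbb E\big[\phi(Y_j)\mathbf 1\{0\le x+u^\top Y+wz\le1\}\big]\,\nu_{l,J}(dx)\,\nu_{m,I_r}(dz),
$$
where $Y=Y^{\{l,m\}}(xW_{l\bullet}+zW_{m\bullet})$ in the second formula.

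Call the estimates *accurate* if $|\widehat V-V|\le\epsilon$ and $|\widehat M-M|\le\epsilon$ for all indices, all $w$, and all $u$ supported on $\mathrm{pa}(j)$ and at most one other node. This subsection uses only Assumptions 1 and 2, and holds for any choice of the measures $\nu$. A set of nodes is *ancestral* if it contains the parents of its members.

**Lemma 1 (Perturbation).** *If $S$ is ancestral, then the total variation distance between the laws of $Y_S^D(b)$ and $Y_S^D(b')$ is at most*
$$
B\sum_{i\in S}|b_i-b_i'|\big(1+\mathbb E|Y_i^D(b)|\big).
$$

**Proof.** Use the same $H^D$ in both systems, and generate the nodes in topological order. While the systems agree, couple the next node maximally. By Assumption 2(B), the probability that they first disagree at $i$ is at most the $i$th term. ∎

For the next lemma, let $T\ge B$, and let $\nu_r$ be probability measures on the $I_r$. Let $G:\mathbb R\to[0,1]$ be $B$-Lipschitz, with difference quotients at least $\kappa(t+B)$ on $[-t,t]$ for every $t>0$. Both $\mu_j$ and the function in (2), for $|a|\le B$, have these properties.

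**Lemma 2 (No cancellation).** *Let $|\delta|,|\omega|\le T$.*

*(a) Suppose that $\mathbb P(|\xi|\le T)\ge1/2$, and let $\Gamma(r)=\int\mathbb E\,G(\xi+\omega z)\,\nu_r(dz)$. Then $\operatorname{dif}\Gamma$ has the sign of $\omega$, and*
$$
\tfrac12\kappa(4T)|\omega|\le|\operatorname{dif}\Gamma|\le3B|\omega|.
$$

*(b) Let $(\xi,\xi')$ be independent of $e_k$, with $\mathbb P(|\xi|\le T,\,|\xi'|\le T)\ge1/2$. Let $Z(z)=F_k(\xi'+vz,e_k)$, where $F_k\ge0$, $0<a_0\le|v|\le B$ and $\mathbb EZ(0)^2\le T^2$. Put*
$$
\Gamma(r)=\int\mathbb E\,G\big(\xi+\delta Z(z)+\omega z\big)\,\nu_r(dz). \tag{4}
$$
*There are $c_*>0$ and $N_0$, depending only on $(B,\kappa,T,a_0)$, such that $\operatorname{osc}\Gamma\ge c_*|\delta|$ whenever $N\ge N_0$.*

**Proof.** (a) For $z\in I_{-1}$ and $z'\in I_1$ we have $1\le z'-z\le3$. The difference $G(\xi+\omega z')-G(\xi+\omega z)$ has the sign of $\omega$ and magnitude at most $3B|\omega|$. When $|\xi|\le T$, both arguments lie in $[-3T,3T]$, so the magnitude is at least $\kappa(4T)|\omega|$. Integrating proves (a).

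(b) *Step 1: small $\omega$.* First let $\omega=0$, and take $z,z'$ as in (a). The difference $G(\xi+\delta Z(z'))-G(\xi+\delta Z(z))$ is zero or has the sign of $\delta v$.

For $y\le y'$, the interval $[\phi(y),\phi(y')]$ is a point or is contained in $[y,y']$. Hence, when $|\xi|\le T$, the difference has magnitude at least
$$
\kappa(3T)\,|\delta|\,|\phi(Z(z'))-\phi(Z(z))|.
$$
The mean of the last factor over $e_k$ is $|\mu_k(\xi'+vz')-\mu_k(\xi'+vz)|$. This is at least $\kappa(3T)a_0$ when $|\xi'|\le T$. So $|\operatorname{dif}\Gamma|\ge c_1|\delta|$, where $c_1=a_0\kappa(3T)^2/2$.

Restoring $\omega$ changes $\operatorname{dif}\Gamma$ by at most $3B|\omega|$. Put $\Lambda=6B/c_1$. If $|\delta|\ge\Lambda|\omega|$, we obtain $\operatorname{osc}\Gamma\ge c_1|\delta|/2$.

*Step 2: $|\delta|<\Lambda|\omega|$.* Take $(z',z)\in I_{-1}\times I_{-N}$ if $v>0$, and $(z',z)\in I_0\times I_{N-1}$ if $v<0$. In both cases $0\le Z(z)\le Z(z')\le Z(0)$. Let $g'$ and $g$ be the arguments of $G$ in (4) at $z'$ and $z$, and let $s=\operatorname{sign}(\omega v)$. Then
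$$
s(g'-g)\ge|\omega|\{N-2-\Lambda Z(0)\}.
$$
Put $y_0=(N-3)/\Lambda$, and take $N$ so large that $y_0\ge2T$. We bound $s\{G(g')-G(g)\}$ from below on three events.

- If $Z(0)\le y_0$, then $s(g'-g)\ge|\omega|$, so the quantity is nonnegative.
- The event $\{|\xi|\le T,\ Z(0)\le2T\}$ has probability at least $1/4$. On it $|g'|\le4T^2$. Comparing $g'$ with $g'-s|\omega|$ gives the lower bound $\kappa(6T^2)|\omega|$.
- If $Z(0)>y_0$, the quantity is at least $-B\Lambda|\omega|Z(0)$.

Since $\mathbb E[Z(0)\mathbf 1\{Z(0)>y_0\}]\le T^2/y_0$,
$$
\operatorname{osc}\Gamma\ge|\omega|\big\{\kappa(6T^2)/4-B\Lambda T^2/y_0\big\}.
$$
For large $N$ this is at least $\kappa(6T^2)|\omega|/8\ge\kappa(6T^2)|\delta|/(8\Lambda)$. ∎

**Choice of constants.** Consider $\xi=H_j^D+u^\top Y^D(0)$ with $\|u\|_1\le\ell$. Assumption 2 and Markov's inequality give
$$
\mathbb P(|\xi|>T_\ell)\le1/4,\qquad T_\ell:=B+8\{B^2+\ell\,\kappa(1)^{-1/2}\}. \tag{5}
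$$
Set, in this order,
$$
s_0=\frac{\kappa(4T_B)}{4B},\qquad a_0=\frac{s_0}{6B},\qquad K=\frac{2B}{a_0^2},\qquad T=T_{3B^2K},
$$
and let $N\ge4$ be an integer for which Lemma 2(b) holds.

In every application of Lemma 2 below, $\xi$ and $\xi'$ have the form in (5) with $\ell\le3B^2K$. Also $|\delta|,|\omega|\le3B^2K$ and $Z(0)=Y_k^D(0)$. The size conditions of the lemma therefore hold.

**Lemma 3 (Algorithm 1).** *There is $C_1=C_1(B,\kappa)$ with the following property. Put $\sigma=C_1^d\epsilon$, and suppose that the estimates are accurate and $C_1\sigma\le\beta$. Then Algorithm 1 returns a topological order $\prec$, and each $\mathcal C_k$ contains all strong valid instruments of $Y_k$. Every $l\in\mathcal C_k$ satisfies*
$$
|W_{lk}|\ge a_0,\qquad \operatorname{sign}W_{lk}=\operatorname{sign}(\operatorname{dif}\widehat V_{lk}),\qquad \sum_{i\prec k}|W_{li}|\le\sigma. \tag{6}
$$

**Proof.** The constants $c,C$ in this proof do not depend on $C_1$, which is chosen large relative to them. Assume inductively that $\mathcal A$ is ancestral.

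*Every leaf qualifies.* Let $k$ have no child in $\mathcal A$, and let $X_l$ be strong and valid for it. Then $V_{lj}$ is constant for $j\in\mathcal A\setminus\{k\}$. Lemma 2(a), applied with $T_B$, gives $|\operatorname{dif}V_{lk}|\ge2s_0$. Since $2\epsilon\le s_0$, accuracy gives $l\in\mathcal C_k$.

*Only leaves qualify.* Let $k\in\mathcal A$ and $l\in\mathcal C_k$. Number $\mathcal A$ topologically, and put $\sigma_j=\sum_{i<j,\,i\ne k}|W_{li}|$. We prove by induction on $j\in\mathcal A$ that
$$
U_{kj}=0\quad\text{and}\quad|W_{lj}|\le C(\epsilon+\sigma_j)\qquad\text{if }j\ne k, \tag{7}
$$
and that the first two claims of (6) hold if $j=k$. A row of $W$ has at most $d$ nonzero entries. So (7) for the earlier nodes gives $\epsilon+\sigma_j\le(1+C)^d\epsilon\le\sigma$.

In the definition of $V_{lj}$, replace $W_{li}$ by zero for all $i<j$ with $i\neq k$, and call the result $\Gamma$. By Lemma 1 and accuracy,
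$$
\max_r|\widehat V_{lj}(r)-\Gamma(r)|\le C(\epsilon+\sigma_j).
$$
No earlier node is a child of $k$. In the modified system, each earlier node $i\ne k$ therefore equals $Y_i^{\{l\}}(0)$ and does not involve $e_k$.

If $j=k$, then $\Gamma$ is as in Lemma 2(a) with $\omega=W_{lk}$. Since $|\operatorname{dif}\widehat V_{lk}-\operatorname{dif}\Gamma|\le C\sigma\le s_0/2$, the first two claims of (6) follow.

If $j\neq k$, then $l\in\mathcal C_k$ gives $\operatorname{osc}\Gamma\le C(\epsilon+\sigma_j)$. Suppose that $U_{kj}\ne0$. Then $k<j$, so $|W_{lk}|\ge a_0$. The function $\Gamma$ has the form (4) with $G=\mu_j$, $\delta=U_{kj}$, $\omega=W_{lj}$ and $v=W_{lk}$.

- If $Y_k$ is nonnegative, Lemma 2(b) gives $\operatorname{osc}\Gamma\ge c\beta$.
- If $Y_k$ is linear, then $Z(z)=Z(0)+W_{lk}z$. Lemma 2(a) with slope $W_{lj}+W_{lk}U_{kj}$, together with Assumption 1(C), gives the same bound.

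Either bound contradicts $C_1\sigma\le\beta$. Hence $U_{kj}=0$, and Lemma 2(a) with $\omega=W_{lj}$ completes (7).

Thus $k$ is a leaf of $\mathcal A$, and summing (7) as above gives the last claim of (6). Removing $k$ leaves an ancestral set. ∎

**Lemma 4 (Algorithm 2).** *For $C_0$ large enough, accuracy, $R\ge C_0$ and $\eta\le\beta$ imply (3).*

**Proof.** Lemma 3 applies. Relabel the nodes by its order and fix $j$. Put $l=l_j$, $a=W_{lj}$ and $\theta=U_{\bullet j}/a$, so that $a_0\le|a|\le B$.

Suppose that, on reaching $k$, the support of $\widehat\theta$ is $\mathrm{pa}(j)\cap\{k+1,\dots,j-1\}$, and that
$$
\Sigma:=\sum_{i>k}|\widehat\theta_i-\theta_i|\le1.
$$
Fix $m\in\mathcal C_k$. By (6), $|W_{lk}|\le\sigma<a_0\le|W_{mk}|$, so $m\ne l$. Let $D=\{l,m\}$, $|t|,|w|\le K$ and $u=\widehat\theta+t\mathbf 1_k$. Then $u$ is supported on $\mathrm{pa}(j)\cup\{k\}$, and $\|u\|_1\le3K$.

*Step 1: reduction to (4).* We modify $M_j^{lm}(r;u,w)$ four times.

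(i) Replace $W_{li}$ for $i<j$, and $W_{mi}$ for $i<k$, by zero. The nodes $i<j$ now depend on $z$ but not on $x$ or $e_j$; write them as $Y_i(z)$. They are generated by a shift of $\ell_1$-norm at most $NB$, so $\mathbb E|Y_i(z)|\le C$ and $\mathbb P(|Y_i(z)|>y)\le\rho(y)$. For $i<k$ they equal $Y_i^D(0)$.

The shift has changed by at most $(R+N)\sigma$ in $\ell_1$-norm, and only at nodes before $j$. The integrating measure has mass $2R$. Lemma 1, with $b$ the modified shift, bounds the change in $M$ by $CR^2\sigma$.

(ii) Averaging over $e_j$ leaves the integrand
$$
\mu_j\big(ax+U_{\bullet j}^\top Y(z)+W_{mj}z+H_j^D\big)\,\mathbf 1\{0\le x+u^\top Y(z)+wz\le1\}.
$$
As a function of $x$, this is a monotone $[0,1]$-valued function restricted to an interval. Its total variation is at most 2. Replacing $\Delta\sum_J\nu_{l,J}$ by Lebesgue measure on $[-R,R)$ therefore costs at most $2\Delta\le2\epsilon$.

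(iii) We may assume $R\ge2(KN+1)$. The window then lies in $[-R,R]$ unless $|Y_i(z)|>R/(6K)$ for some $i$ in the support of $u$. Extending the integral to $\mathbb R$ costs at most $(d+1)\rho(R/(6K))$. By (2), the result is
$$
\int\mathbb E\,G\Big(H_j^D+\sum_{i<j}(U_{ij}-au_i)Y_i(z)+(W_{mj}-aw)z\Big)\,\nu_{m,I_r}(dz). \tag{8}
$$

(iv) Delete the terms with $i>k$. Since $G$ is Lipschitz, this costs at most $C\Sigma$.

What remains is a function $\Gamma_{t,w}$ of the form (4), with
$$
\delta=U_{kj}-at,\qquad\omega=W_{mj}-aw,\qquad v=W_{mk},
$$
$$
\xi=H_j^D+\sum_{i<k}U_{ij}Y_i^D(0),\qquad\xi'=H_k^D+U_{\bullet k}^\top Y^D(0).
$$
The pair $(\xi,\xi')$ is independent of $e_k$. Put $\eta_0=R^2\sigma+(d+1)\rho(R/(6K))$. By accuracy, uniformly in $(t,w)$,
$$
\big|\operatorname{osc}\widehat M_j^{lm}(\,\cdot\,;u,w)-\operatorname{osc}\Gamma_{t,w}\big|\le C(\eta_0+\Sigma). \tag{9}
$$

*Step 2: the minimizer.* Define
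$$
t_m^*=\begin{cases}\theta_k,&Y_k\text{ nonnegative},\\ \theta_k+W_{mj}/(aW_{mk}),&Y_k\text{ linear}.\end{cases}
$$
Both $t_m^*$ and $W_{mj}/a$ lie in $[-K,K]$.

In the nonnegative case, some grid point has $|\delta|,|\omega|\le B\epsilon$. In the linear case, with $w=0$, the argument of $G$ equals
$$
\xi+\delta Z(0)+aW_{mk}(t_m^*-t)z,
$$
and some grid point has $|t-t_m^*|\le\epsilon$. In either case $\operatorname{osc}\Gamma_{t,w}\le C\epsilon$ at that point.

By (9), $\operatorname{osc}\Gamma_{t,w}\le C(\eta_0+\Sigma)$ at the minimizer. Lemma 2(b) in the first case, and Lemma 2(a) in the second, give
$$
|\widehat t_m-t_m^*|\le C_2(\eta_0+\Sigma),\qquad C_2=C_2(B,\kappa). \tag{10}
$$

*Step 3: selection.* Suppose that the right side of (10) is less than $\beta/(2B)$.

If $k\notin\mathrm{pa}(j)$, then a strong valid instrument $m\in\mathcal C_k$ has $t_m^*=0$. So $\widehat\theta_k=0$, and $\Sigma$ is unchanged.

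If $k\in\mathrm{pa}(j)$, then Assumption 1 gives $|t_m^*|\ge\beta/B$ for every $m\in\mathcal C_k$, so the median is used. More than half of the $t_m^*$ equal $\theta_k$. This is immediate for nonnegative $Y_k$. For linear $Y_k$, it holds because $\mathcal C_k$ contains all strong valid instruments and only instruments that intervene on $Y_k$. Thus $|\widehat\theta_k-\theta_k|\le C_2(\eta_0+\Sigma)$, and $\widehat\theta_k$ has the sign of $\theta_k$.

Consequently $\eta_0+\Sigma$ increases at most $d$ times, each time by a factor of at most $1+C_2$. For $C_0$ large,
$$
4B(1+C_2)^{d+1}\eta_0\le\eta\le\beta.
$$
This maintains both $\Sigma\le1$ and the supposition of Step 3 throughout, and it gives $\|\widehat\theta-\theta\|_1\le\eta$. The sign claim in (6) now yields (3). ∎

### B.2 Proof of Proposition 1

(a) Take two models with the same observed law, and choose constants for which both satisfy the assumptions. Let all $\nu_{l,I}$ be uniform. Then $V$ and $M$ are integrals of the conditional law of $Y$ given $X$, against Lebesgue measure in $x_D$ and the law of $X_{-D}$. If $X$ has a positive density, they agree for the two models.

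Since $\rho(t)\le C/t^2$, we can choose $R$ and then $\epsilon$ so that $\eta\le\beta$ in both models. Run the algorithms on the exact moments. By Lemma 4, the output has the sign pattern of each model's $U$.

For logistic models, put $L_y(t)=e^{yt}/(1+e^t)$. For real $t$ and $|s|\le1$, we have $|1+e^{t+\mathrm is}|\ge(1+e^t)\cos(s/2)$. Hence
$$
|L_0(t+\mathrm is)|+|L_1(t+\mathrm is)|\le1/\cos(s/2).
$$
Add a complex vector $b$ with $\|\operatorname{Im}b\|_1<1$ to the indices. The probability of an event concerning $Y$ is the expectation of a sum of products of the $L_{y_i}$. Summing over the nodes in reverse topological order bounds its modulus by
$$
\prod_i\frac1{\cos(\operatorname{Im}b_i/2)}\le\frac87. \tag{11}
$$
By dominated convergence, it is holomorphic in $b$. In particular, $x\mapsto\mathbb P(Y=y\mid X=x)$ is real analytic. Two such functions that agree on an open set agree everywhere, so the preceding argument applies.

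(b) Let the finite set $\mathcal X\subset\mathbb R$ contain all values of the three instruments. Choose $u\notin\mathcal X-\mathcal X$, and set $U_{12}=U_{23}=u$ and $U_{13}=\delta$. Let $\Phi_\delta(h)$ be the vector consisting of $1$ and all the probabilities
$$
\mathbb P(Y_1=y_1,\dots,Y_{i-1}=y_{i-1},Y_i=1\mid x_1,\dots,x_i,h),
$$
for $i\le3$, $y\in\{0,1\}^{i-1}$ and $x\in\mathcal X^i$. The mean of $\Phi_\delta(h)$ determines the law of $Y$ given $X$.

We claim that the entries of $\Phi_0$ are linearly independent functions of $h$. For fixed $y$, the constant function and the translates $L_y(s+\cdot)$ are linearly independent, because the translates have distinct poles as rational functions of $e^t$. Also, $x+uy$ determines $(x,y)\in\mathcal X\times\{0,1\}$. In a vanishing linear combination, varying $h_3$ therefore separates the terms with $i=3$ according to $(x_3,y_2)$. Varying $h_2$ separates them further according to $(x_2,y_1)$, and varying $h_1$ according to $x_1$. Their coefficients thus vanish. The same argument handles $i=2$ and $i=1$, which proves the claim.

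Let $h\sim N(0,I_3)$. The matrix $\mathbb E\,\Phi_\delta\Phi_0^\top$ is invertible at $\delta=0$, and hence for small $\delta$. So
$$
v_\delta=(\mathbb E\,\Phi_\delta\Phi_0^\top)^{-1}\,\mathbb E(\Phi_0-\Phi_\delta)\longrightarrow0\qquad(\delta\to0).
$$
Since $\Phi_0$ is bounded, $1+\Phi_0^\top v_\delta$ is positive for small $\delta\neq0$. Moreover,
$$
\mathbb E[\Phi_\delta(1+\Phi_0^\top v_\delta)]=\mathbb E\,\Phi_0.
$$
The first coordinate shows that $1+\Phi_0^\top v_\delta$ is a probability density relative to $N(0,I_3)$. Under this confounder law, the graph with the edge $1\to3$ reproduces the observed law of the graph without it. ∎

### B.3 Proof of Theorem 1

By Lemma 4, it suffices to prove accuracy with probability at least $1-\alpha$.

We use the following standard inequality. Let $O_i$ be independent, let $\gamma_i$ be constants, and let $g$ take values in $[0,1]$. If $\mathcal S$ is a class of slabs or half-spaces with VC dimension at most $v$, then with probability at least $1-e^{-t}$,
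$$
\sup_{S\in\mathcal S}\Big|\sum_i\gamma_i\{(g\mathbf 1_S)(O_i)-\mathbb E(g\mathbf 1_S)(O_i)\}\Big|\le C\|\gamma\|_2\sqrt{v+t}. \tag{12}
$$
The mean of the supremum is bounded by symmetrization, Dudley's inequality and the VC covering bound (Vershynin, 2018, Theorems 8.1.3 and 8.3.18), applied with the empirical weights $\gamma_i^2/\|\gamma\|_2^2$. The bounded differences inequality gives the tail.

For fixed $(l,m,j,k)$ and $u$ supported on $\mathrm{pa}(j)\cup\{k\}$, the windows in $\chi$ are slabs in at most $d+3$ dimensions. Thus $v\le Cd$. Since $p\le q$, there are at most $2Nq^4$ choices of $(l,m,j,k,r)$. Put $\mathcal L=d+\log(q/\alpha)$.

*Assumption 3(A).* Let $\nu_{l,I}$ be the law of $X_l$ given $X_l\in I$. Each cell $J\times I_r$ has probability at least $\lambda^2\Delta$, and $\Delta\ge\epsilon/2$. By Chernoff's bound, its count $n_{J,r}$ is less than $n\lambda^2\Delta/2$ with probability at most
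$$
\exp(-n\lambda^2\Delta/8)\le\exp\{-C_0^2(R/\epsilon)\mathcal L/16\}.
$$
Over all pairs of instruments there are at most $8Nq^2R/\epsilon$ cells, and $R/\epsilon\ge1$. For $C_0$ large, all counts are at least $n\lambda^2\Delta/2$ with probability at least $1-\alpha/2$.

Fix $(l,m)$ and condition on the cell labels for this pair. The observations remain independent. By independence of the instruments, $\widehat M$ has conditional mean $M$ whenever all cells are nonempty. When the counts satisfy the bound above, the weights in $\widehat M$ satisfy
$$
\|\gamma\|_2^2=\sum_J\frac{\Delta^2}{n_{J,r}}\le\frac{4R}{n\lambda^2}.
$$
Each bin $I_r$ then also contains at least $n\lambda^2R$ observations. Conditioning on the bin labels of a single instrument gives the same bound for $\widehat V$. By (12) and a union bound, all errors are at most $C\lambda^{-1}\sqrt{R\mathcal L/n}\le\epsilon$, outside a further event of probability $\alpha/2$.

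*Assumption 3(B).* Let all $\nu_{l,I}$ be uniform. Condition on $X_{-D}$ and integrate over $X_D$. The means of $\widehat V$ and $\widehat M$ are then the integrals defining $V$ and $M$, with the extra factor $\pi_Df_D$. The integrands lie in $[0,1]$, so the bias is at most $\epsilon/2$.

Apply (12) with $\gamma_i=1/(n\lambda)$, absorbing $\lambda\pi_D$ into $g$. With probability at least $1-\alpha$, all stochastic errors are at most $C\lambda^{-1}\sqrt{\mathcal L/n}\le\epsilon/2$. ∎

### B.4 Proof of Corollary 1

In (a), $\rho(R/C_0)=\rho(B)=0$. In (c), the bound $\rho(t)\le C/t^2$ gives $C_0^d\rho(R/C_0)\le\beta/2$. In both cases condition 2 of Theorem 1 holds, and condition 1 follows from the stated sample size.

For (b), Lemma 3 is unchanged. Linearity gives $\phi(F_j(t,e_j)-\zeta)=\phi(F_j(t-\zeta,e_j))$. Take $D=\{m\}$, and replace $W_{mi}$ by zero for $i<k$, at a cost of $C\sigma$. The mean of the new statistic is then exactly (8), with $a=1$ and $G=\mu_j$. The proof of Lemma 4 therefore applies without modifications (ii) and (iii), and without the term in $\rho$. Accuracy follows from (12) for half-spaces, because $\phi(y)=\int_0^1\mathbf 1\{y>s\}\,ds$. ∎

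### B.5 Proof of Theorem 2

Take $R$ and $\epsilon$ as in Corollary 1(a), and let all $\nu_{l,I}$ be uniform. By Lemma 4, it suffices to construct accurate estimates.

For $l\ne m$, a set $S$ of at most $d+2$ nodes, and $y\in\{0,1\}^S$, put
$$
g(x,z)=\mathbb P\big(Y_S^{\{l,m\}}(xW_{l\bullet}+zW_{m\bullet})=y\big).
$$
By independence, this is a version of $\mathbb P(Y_S=y\mid X_l=x,X_m=z)$. By (11), it belongs to the class $\mathcal H$ of holomorphic functions bounded by 2 on $\{|\operatorname{Im}x|,|\operatorname{Im}z|<1/(2B)\}$. By Cauchy's estimate, members of $\mathcal H$ are $C$-Lipschitz on $\mathbb R^2$.

For small $t>0$, partition $[-R_0,R_0]^2$ into equal squares with side in $[t/2,t]$. Suppose that
$$
n\ge Ct^{-4}\{d+\log(q/(\alpha t))\}.
$$
By the Chernoff and Hoeffding bounds, the frequency of $\{Y_S=y\}$ in each square is within $Ct$ of the value of $g$ at its center. With probability at least $1-\alpha/2$, this holds simultaneously for all $l,m,j,k$, all $S\subseteq\mathrm{pa}(j)\cup\{j,k\}$ and all $y$. There are at most $3^{d+2}q^4$ such choices.

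For each $(l,m,S,y)$, choose $\widehat g\in\mathcal H$ that fits the frequencies to this tolerance, or $\widehat g=0$ if none does. On the event above, $|\widehat g-g|\le Ct$ on $[-R_0,R_0]^2$ for all the listed choices.

We now use the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic function on a strip is bounded by 4, and by $t'\le1$ on a real segment, then its modulus at $x$ is at most $4(t')^{\gamma(x)}$. Here $\gamma(x)$ is the harmonic measure of the segment in the slit strip, which is bounded away from zero on $[-R,R]$. Applying this in each variable gives
$$
|\widehat g-g|\le Ct^{\gamma}\quad\text{on }[-R,R]^2,
$$
where $\gamma>0$ depends only on $(B,R_0,R)$.

Take $S=\operatorname{supp}(u)\cup\{j\}$ and substitute $\operatorname{Re}\widehat g$ into the definition of $M$. The error is at most $C2^dt^\gamma$. The same construction in one variable estimates $V$. Choosing $t=(\beta/C^d)^{1/\gamma}$ makes both errors at most $\epsilon$, and gives the stated sample size. ∎

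### B.6 Proof of Theorem 3

We use Fano's inequality in the following form. Suppose that $m$ models have distinct graphs, and that each has Kullback–Leibler divergence at most $\delta$ from a common reference law. Then every estimator errs with probability at least $1-(n\delta+\log2)/\log m$ under one of them.

(a) Take the $p-1$ graphs with a single edge $1\to j$ of weight $\beta$, and use the empty graph as the reference. The logistic cumulant function has second derivative at most $1/4$, so $\delta=\beta^2/8$ is admissible. Fano's inequality gives the claim.

(b) Let each node be a linear combination of its parents plus its own noise $X_i+\varepsilon_i$, with independent $\varepsilon_i\sim N(0,1)$. This noise has variance 2.

We construct nodes $Z_1,\dots,Z_d$ and auxiliary variables $Q_1,\dots,Q_d$ of variance at most 4. A *copy* of $Q_r$ is a node equal to $Q_r$ plus an error of variance at most 4, formed from the noises of nodes created only for that copy.

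Let $Z_1=Q_1$ be a root. A new child of $Z_1$ with weight 1 is a copy of $Q_1$. Given the construction for $r$, proceed as follows.

- Let $Z_{r+1}$ have eight new copies of $Q_r$ as parents, each with weight $1/4$. Then $Q_{r+1}:=Z_{r+1}-2Q_r$ has variance at most $8\cdot4/16+2=4$.
- To copy $Q_{r+1}$, create a node whose parents are $Z_{r+1}$, with weight 1, and eight further new copies of $Q_r$, each with weight $-1/4$. Its error again has variance at most 4.

Finally, add a sink with weight $2\beta$ on each of $Z_2,\dots,Z_d$. Creating $Z_r$, or one copy of $Q_r$, takes $(8^r-1)/7$ new nodes. The whole component therefore has at most $8^d$ nodes.

The reference model consists of $m=\lfloor p/8^d\rfloor\ge p^{1/3}$ disjoint components, together with isolated nodes. Each alternative changes one component by adding $\beta(-1/2)^{r-1}$ to the sink's weight on $Z_r$, for $r=1,\dots,d$. This creates an edge from $Z_1$ to the sink, so the alternatives have distinct graphs.

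All these models have in-degree at most $d$, nonzero weights of magnitude at least $\beta$, and column norms at most 3. Their variances are bounded by a universal constant. Hence so are all total effects, which gives Assumption 2(C). Assumption 1(C) holds because $W=I_p$.

Since $Z_{r+1}=2Q_r+Q_{r+1}$, the change in the sink's conditional mean telescopes:
$$
\beta\sum_{r=1}^d(-1/2)^{r-1}Z_r=\beta(-1/2)^{d-1}Q_d .
$$
The divergence from the reference is therefore at most $\delta=8\beta^24^{-d}$. Fano's inequality completes the proof. ∎
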